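# Minimax Regret of Empirical Bayes Predictive Densities in Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how closely an empirical Bayes (EB) predictive density can approach the Bayes predictive density in a linear mixed model whose random effects have an unknown sub-exponential distribution. The loss is Kullback–Leibler (KL), and each of the $n$ units receives its own forecast. For every design with variances in a fixed range, we find the minimax regret up to a factor $n^{o(1)}$ and show that plugging in the nonparametric maximum likelihood estimate attains it. The exponent is the value of an obstacle problem for superharmonic functions of a complex noise variance. In general it differs from the deconvolution exponent of the design, and their ratio tends to $2\pi/(\pi+4)$ as the future sample grows. We also find how far ahead EB can predict. There is an explicit design constant $H_n$ of order $\log n$ such that the regret at total precision $m$ vanishes if and only if $m=o(H_n)$. When $m/H_n\to\infty$, the regret equals $\frac12\log\{2\pi m/(eH_n)\}+o(1)$. Finally, forecasts that couple the units have regret $O(n^{-1}\log^4n)$ at bounded horizons, without exchangeability. Unit-wise forecasts miss this rate by a power of $n$ in every such design.

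**Keywords:** Empirical Bayes; Predictive density estimation; Minimax regret; Linear mixed models; Nonparametric maximum likelihood; Obstacle problem.

## 1 Introduction

We study how well future responses in a linear mixed model (LMM) can be forecast when the distribution of the random effects is unknown. The forecasts are predictive densities [Aitchison and Dunsmore, 1975], and the model is that of Mukherjee and Yano [2025]. Unit $i=1,\dots,n$ has past and future responses

$$X_{ik}=\boldsymbol a_{ik}'\boldsymbol\beta+\gamma_iu_{ik}+\sigma_i\epsilon_{ik},\qquad k=1,\dots,K_i, \tag{1}$$

$$Y_{ik}=\tilde{\boldsymbol a}_{ik}'\boldsymbol\beta+\gamma_iv_{ik}+\tilde\sigma_i\tilde\epsilon_{ik},\qquad k=1,\dots,\tilde K_i, \tag{2}$$

with independent standard normal errors. As in the theorems of that paper, $\boldsymbol\beta$, the covariates and the variances are known. The effects $\gamma_i$ are i.i.d. from an unknown member $g$ of

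$$\mathcal G=\Big\{g:\int e^{|\gamma|/B}g(d\gamma)\le2\Big\},$$

where $B>1$ is fixed. Any spike-and-Laplace-slab prior, finite Gaussian mixture or finitely supported prior belongs to $\mathcal G$ once $B$ is large.

A predictive density estimate (prde) $\hat p(\boldsymbol Y|\boldsymbol X)$ has KL risk per unit

$$R(\boldsymbol\gamma,\hat p)=\frac1n\,\mathbb E_{\boldsymbol\gamma}\log\frac{p_{\boldsymbol\gamma}(\boldsymbol Y)}{\hat p(\boldsymbol Y|\boldsymbol X)} .$$

The average of this risk under $g$ is minimized by the Bayes prde $p^g$. The cost of not knowing $g$ is the regret

$$\operatorname{Reg}(g,\hat p)=\frac1n\,\mathbb E_g\log\frac{p^g(\boldsymbol Y|\boldsymbol X)}{\hat p(\boldsymbol Y|\boldsymbol X)} . \tag{3}$$

We call $\hat p$ *unit-wise* if $\hat p=\prod_i\hat p_i(\boldsymbol Y_i|\boldsymbol X)$, where $\boldsymbol Y_i$ collects the future responses of unit $i$. Each factor may use all the past data. Every EB rule that selects a prior from the data and plugs it in is unit-wise. Our subject is the minimax regret

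$$R_n^*=\inf_{\hat p\text{ unit-wise}}\ \sup_{g\in\mathcal G}\operatorname{Reg}(g,\hat p).$$

Shrinkage improves Gaussian predictive densities [Komaki, 2001, George et al., 2006], and EB tuning is well understood for Gaussian priors [Xu and Zhou, 2011, George et al., 2021]. Mukherjee and Yano [2025] reach non-Gaussian priors by letting more precisely observed units stand in for the unobserved future. They compete with the best member of a finite-dimensional family at a rate that is at best $n^{-1/2}$, and they switch shrinkage off for units with no stand-in. Sarkar et al. [2026] extend this approach to unknown fixed effects and variance, and to scarce replicates. These results are upper bounds. When all units share one design, no unit has a stand-in.

Two neighbouring theories suggest different answers for $R_n^*$. Under squared error, the nonparametric maximum likelihood estimate (NPMLE) has regret $n^{-1}$ up to logarithms [Jiang and Zhang, 2009, Soloff et al., 2021, Chen and Wu, 2026]. A predictive density, however, involves the marginal density at a smaller noise variance than the observed one, which is a partial deconvolution. Kim and Sen [2026] obtain polynomial $L^2$ rates for that problem, with the ratio of the two variances as exponent. Delaigle and Meister [2008] describe how unequal variances enter deconvolution rates.

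Neither theory gives the right rate. Theorem 1 determines $R_n^*$ up to $n^{o(1)}$ for each design and shows that the NPMLE plug-in attains it. This rule needs neither a risk estimate nor stand-ins. Theorem 2 compares the exponent with the deconvolution exponent. Theorem 3 lets the number of future replicates grow and finds the regret at long horizons with its exact constant. Theorem 4 addresses the question of non-exchangeable effects raised by Mukherjee and Yano [2025].

Reducing a minimax problem to a Hellinger modulus goes back to Donoho and Liu [1991], and Polyanskiy and Wu [2019] evaluate such moduli for linear functionals by complex analysis. The regret is not linear, because it divides by an unknown density. We show that this density enters through one scalar, and that all constraints imposed by the design become pointwise bounds on one holomorphic function.

Section 2 introduces the Bayes prdes and the design index. Section 3 gives the estimators and their optimality properties, and Section 4 lists what remains open. Proofs are collected in the Appendix.

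## 2 Bayes Predictive Densities and the Design Index

### 2.1 Reduction to two noise levels

Define

$$\nu_i=\frac{\sigma_i^2}{\sum_ku_{ik}^2},\qquad \frac1{\omega_i}=\frac1{\nu_i}+\frac{\sum_kv_{ik}^2}{\tilde\sigma_i^2}.$$

Let $X_i$ be the least squares estimate of $\gamma_i$ from the past, and $W_i$ the weighted least squares estimate from past and future together. Given $\gamma_i$, we have $X_i\sim N(\gamma_i,\nu_i)$ and $W_i\sim N(\gamma_i,\omega_i)$. The difference $X_i-W_i\sim N(0,\nu_i-\omega_i)$ is independent of $(\gamma_i,W_i)$. The past residuals are independent noise, so we may take $\boldsymbol X=(X_1,\dots,X_n)$.

Write $\phi_v$ for the $N(0,v)$ density and $m_v^g=g*\phi_v$. The likelihood of $\gamma_i$ given past and future is proportional to $\phi_{\omega_i}(W_i-\gamma_i)$. As in Lemma 2 of George et al. [2006], it follows that $p^g=\prod_ip_i^g$ with

$$p_i^g(\boldsymbol Y_i|X_i)=p_i^{\mathtt U}(\boldsymbol Y_i|X_i)\,\frac{m^g_{\omega_i}(W_i)}{m^g_{\nu_i}(X_i)}, \tag{4}$$

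where $p_i^{\mathtt U}$ is the prde of the uniform prior. The replicates of a unit share $\gamma_i$, so (4) does not in general factor over $k$.

We use two assumptions on the design.

**Assumption A1.** $1/B\le\nu_i\le B$ for all $i$.

**Assumption A2.** $1/B\le\omega_i\le\nu_i-1/B$ for all $i$.

A2 says that the future information on each unit is bounded and not negligible. It is dropped in Section 3.3. A design is *balanced* if $(\nu_i,\omega_i)$ does not depend on $i$. Throughout, $L=\log n$, and $C$ denotes constants that depend only on $B$.

### 2.2 The design index

Put

$$N(t)=\#\{j:\nu_j\le t\},\qquad \ell(t)=\log\max\{N(t),1\},\qquad H_n=\max_j\frac{\log N(\nu_j)}{\nu_j}.$$

When $\tilde K_i=1$, the count $N(\omega_i)$ is the number $|S_{i1}|$ of stand-ins in Mukherjee and Yano [2025]. Let $\ell^*$ be the least concave majorant of $\ell$ on $[0,\infty)$, and let $\nu_*$ attain the maximum in $H_n$. Then $L/B\le H_n\le BL$ and $\ell^*(t)\le H_nt$, with equality for $t\le\nu_*$.

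We call $\ell^*(\omega)$ the *deconvolution exponent*. By concave duality, $e^{-\ell^*(\omega)}$ agrees up to a logarithmic factor with $\sup_\xi e^{-\omega\xi^2}/(1+\sum_je^{-\nu_j\xi^2})$, the usual Fourier benchmark for estimating $m_\omega^g$.

The regret needs a finer index. Let $\mathbb H=\{z\in\mathbb C:\operatorname{Re}z>0\}$. For $c>a\geq 0$, let $\mathbb D(a,c)$ be the closed disc with centre $c$ and leftmost point $a$. Call $(\psi,D)$ *feasible at $\omega$* if $D\ge0$, the function $\psi$ is superharmonic on $\mathbb H$, and

$$\psi(z)\ge2D\min\{1,\ \omega\operatorname{Re}(1/z)\}\qquad\text{on }\mathbb H, \tag{5}$$

$$\psi(z)\ge\log N(\nu_j)+D\min\{1,\ \omega/c\}\qquad\text{on }\mathbb D(\nu_j,c),\text{ for all }j\text{ and all }c>\nu_j. \tag{6}$$

Define

$$\Lambda(\omega)=\inf\{\psi(\omega)-D:(\psi,D)\text{ feasible at }\omega\},\qquad I_n=\frac1n\sum_{i=1}^ne^{-\Lambda(\omega_i)}. \tag{7}$$

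For fixed $D$ this is a classical obstacle problem in the plane.

To read the definition, take two priors that the past data cannot tell apart, and fix a location. Let $f(z)$ be their difference at that location after Gaussian smoothing with complex variance $z$. Let $e^{-D}$ be the size of their average density there at variance $\omega$, and think of $\psi$ as $-\log|f|^2$. Then (5) expresses that the priors are nonnegative, and (6) expresses that they are indistinguishable. The contribution of the location to the KL loss is about $|f(\omega)|^2e^D$.

**Proposition 1.** *Under A1, $\max\{\ell(\omega),\ell^*(\omega)/2\}\le\Lambda(\omega)\le\ell^*(\omega)$ for all $\omega>0$. Under A1–A2,*

$$n^{-1+1/B^2}\le I_n\le n^{-1/(2B^2)} .$$

## 3 Methodology and Minimax Theory

### 3.1 EB prdes calibrated by maximum likelihood

Let $M=5BL$ and let $\mathcal P$ be the set of priors on $[-M,M]$. The NPMLE [Kiefer and Wolfowitz, 1956] over this set is

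$$\hat g\in\arg\max_{g\in\mathcal P}\sum_{i=1}^n\log m^g_{\nu_i}(X_i).$$

This is a convex program that does not involve the future design. We use the plug-in prde $p^{\hat g}$ given by (4).

**Theorem 1.** *For $n\ge C$ and every design satisfying A1–A2,*

$$e^{-CL^{2/3}}I_n\ \le\ R_n^*\ \le\ \sup_{g\in\mathcal G}\operatorname{Reg}(g,p^{\hat g})\ \le\ CL^9I_n .$$

Thus $R_n^*=I_n\,n^{o(1)}$, uniformly over designs, and one fitted prior serves all future covariates allowed by A2. By Proposition 1 the regret always decays polynomially, even when no unit has a stand-in. It is also always larger than $1/n$ by a power of $n$.

Since $\Lambda\ge\ell$, the units that have stand-ins contribute at most $n^{-1}\sum 1/N(\omega_i)$ to $I_n$. When all $\tilde K_i=1$ this is $d_n/n$, where $d_n$ is the dependency index of Mukherjee and Yano [2025]. The rate in that paper is $d_n/\sqrt n$, up to logarithms.

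### 3.2 Properties of the exponent

Where $\ell$ touches its concave majorant, Proposition 1 gives $\Lambda=\ell^*$. When the target is more precise than every past unit, $\Lambda$ is strictly smaller. Put

$$\kappa_0=\frac{2\pi}{\pi+4}=0.8798\ldots$$

**Theorem 2.** *Assume A1 and let $\alpha=\omega/\min_j\nu_j<1$, so that $\ell^*(\omega)=\omega H_n$. Then*

$$\frac{\kappa_0}{1+2\kappa_0\alpha^2}\ \le\ \frac{\Lambda(\omega)}{\omega H_n}\ \le\ \min\Big\{\frac{\kappa_0}{1-\kappa_0^2\alpha^2/2},\ \ 1-\frac{(1-\alpha^2)^3}{88}\Big\}.$$

The ratio therefore tends to $\kappa_0$ as $\alpha\to0$, whatever the design. The loss relative to deconvolution comes from priors that have a nearly empty gap of width of order $\sqrt{\log n}$. An oscillation outside the gap can be invisible in the past data and still change the density inside the gap, where the KL loss magnifies it.

In a balanced design, rescaling $z$ and $(\psi,D)$ shows that $\Lambda(\omega)=\kappa(\omega/\nu)L$ for a function $\kappa$ that does not depend on $n$. This function also governs random covariates.

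**Corollary 1.** *Let the pairs $(\nu_i,\omega_i)$ be drawn i.i.d. from a law satisfying A1–A2, and let $\alpha=\operatorname{ess\,inf}\omega_1/\operatorname{ess\,inf}\nu_1$. For almost every design sequence, $R_n^*=n^{-\kappa(\alpha)+o(1)}$, and $\kappa(\alpha)<\alpha$.*

**Example.** Let all covariates $u_{ik},v_{ik}$ and all variances equal one, with one past response per unit. With nine future responses the exponent is $\kappa(1/10)\in[0.0864,0.0884]$. With one future response it is $\kappa(1/2)\in[0.305,0.488]$. So even a regret of $n^{-1/2}$ is unattainable in this simplest design.

Now keep one future response and give $\lceil\sqrt n\rceil$ units a second past replicate. Then $\ell(1/2)=\ell^*(1/2)$, and the minimax regret improves to $n^{-1/2+o(1)}$. Yet $1+\sum_je^{-\nu_j\xi^2}$ changes by at most a bounded factor at every $\xi$. The Fourier information of a design therefore does not determine its regret.

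### 3.3 Many future replicates

We now drop A2. Let $\tau_i=1/(\omega_iH_n)$ be the total precision of unit $i$, measured in units of $H_n$.

At long horizons we smooth the fitted prior. Let $k_\Omega(\theta)=(1-\cos\Omega\theta)/(\pi\Omega\theta^2)$ be the Fejér density, whose Fourier transform is $(1-|\xi|/\Omega)_+$. Let $\hat g_{-i}$ be the NPMLE computed without unit $i$. We predict unit $i$ by (4) with the prior

$$\tilde g_i=(1-L^{-1})\,\hat g_{-i}*k_\Omega+L^{-1}\,\text{Cauchy}(0,1),\qquad\Omega^2=H_n-\sqrt{H_n}. \tag{8}$$

**Theorem 3.** *Consider any sequence of designs satisfying A1.*

*(a) If $\max_i\tau_i\to0$, then $R_n^*\to0$.*

*(b) If $\liminf_n\min_i\tau_i>0$, then $\liminf_nR_n^*>0$.*

*(c) If $\min_i\tau_i\to\infty$, then*

$$R_n^*=\frac1{2n}\sum_{i=1}^n\log\frac{2\pi\tau_i}{e}+o(1).$$

*The rule (8) attains the asymptotics in (a) and (c).*

With one past and $m$ future responses of unit variance, $H_n=\log n$. The Bayes prde can then be matched if and only if $m=o(\log n)$. For $m\gg\log n$, all the other units together reduce the worst-case regret $\frac12\log(1+m)$ of $p^{\mathtt U}$ by only $\frac12\log\log n+O(1)$. Orlitsky et al. [2016] found a logarithmic horizon in the different problem of predicting the number of unseen species.

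### 3.4 Non-exchangeable effects and joint prdes

**Theorem 4.** *Assume A1–A2 and $n\ge C$.*

*(a) If the design is balanced, then for every fixed $\boldsymbol\gamma\in[-M,M]^n$,*

$$R(\boldsymbol\gamma,p^{\hat g})-\inf_gR(\boldsymbol\gamma,p^g)\le CL^9n^{-\kappa(\omega_1/\nu_1)}.$$

*(b) For every design there is a prde $\bar p$, not unit-wise, such that for every fixed $\boldsymbol\gamma\in[-M,M]^n$,*

$$R(\boldsymbol\gamma,\bar p)-\inf_{g\in\mathcal P}R(\boldsymbol\gamma,p^g)\le CL^4/n .$$

*It also satisfies $\sup_{g\in\mathcal G}\operatorname{Reg}(g,\bar p)\le CL^4/n$.*

Part (b) uses the standard device of mixing over a net [Yang and Barron, 1999]. With Theorem 1 and Proposition 1, it shows that averaging joint prdes beats every method of selecting a prior, by a power of $n$, in each of these designs. The gain comes from dependence across units. The marginals of $\bar p$ form a unit-wise rule and obey the lower bound of Theorem 1.

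## 4 Discussion and Future Work

For unit-wise forecasts at bounded horizons, the index $I_n$ gives the minimax exponent and maximum likelihood attains it. Beyond the horizon $H_n$, Fejér smoothing attains the minimax regret up to $o(1)$.

Several questions remain. The bounds of Theorem 1 differ by a subpolynomial factor, and we have no closed form for $\kappa(\alpha)$ at fixed $\alpha<1$. Theorem 3 does not identify the limiting regret when $\tau_i$ tends to a positive constant. Our least favourable priors are not uniformly sub-Gaussian, so classes with lighter tails may allow faster rates. We have also not treated unknown $\boldsymbol\beta$ and variances, or vector random effects.

## 5 Appendix

Throughout, $n$ is large. We use the minimum principle in the following form [Ransford, 1995]. A superharmonic function that is bounded below on an open subset of $\mathbb H$ is nonnegative if its lower limit is nonnegative at all but finitely many boundary points, counting $\infty$.

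For priors $g,g'$ put

$$h_v^2(g,g')=\int\Big(\sqrt{m_v^g}-\sqrt{m_v^{g'}}\Big)^2,\qquad\chi_v^2(g,g')=\int\frac{(m_v^g-m_v^{g'})^2}{2(m_v^g+m_v^{g'})}.$$

Then $h_v^2/2\le\chi_v^2\le h_v^2$, and $h_v^2$ is nonincreasing in $v$. We also use $\sum_j1/N(\nu_j)\le1+L$.

**Proof of Proposition 1.** The pair $\psi(z)=\ell^*(\operatorname{Re}z)$, $D=0$ is feasible, so $\Lambda\le\ell^*\le L$.

Let $(\psi,D)$ be feasible. Sending $c\to\infty$ in (6) gives $\psi\ge\log N(\nu_j)$ on $\operatorname{Re}z>\nu_j$. By the minimum principle on strips, $t\mapsto\inf_{\operatorname{Re}z=t}\psi(z)$ is concave. Hence

$$\psi(z)\ge\ell^*(\operatorname{Re}z). \tag{9}$$

Since $\psi(\omega)\ge2D$ by (5), we get $\psi(\omega)-D\ge\ell^*(\omega)/2$. If $\nu_j\le\omega$, then $\omega\in\mathbb D(\nu_j,c)$ for all $c>\omega$. Letting $c\downarrow\omega$ gives $\psi(\omega)-D\ge\log N(\nu_j)$.

Under A2, $\ell^*(\omega_i)\ge\omega_iL/B\ge L/B^2$, which gives the upper bound on $I_n$. The $e^{\nu_*H_n}$ units with $\nu_i\le\nu_*$ have $\Lambda(\omega_i)\le(\nu_*-1/B)H_n$. So $nI_n\ge e^{H_n/B}\ge n^{1/B^2}$. ∎

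The proof of Theorem 1 uses three lemmas. The first shows that (6) is stable when the discs are enlarged.

**Lemma 1.** *Let $a\ge1/B$, $h,D\ge0$ and $0<\varepsilon\le1/C$. Suppose $\psi\ge0$ is superharmonic on $\mathbb H$ and $\psi\ge h+D\min\{1,\omega/c\}$ on $\mathbb D(a,c)$ for all $c>a$. Then $(1+C\sqrt\varepsilon)\psi$ satisfies the same inequality on $\mathbb D(a-\varepsilon,c)$ for all $c>a-\varepsilon$.*

*Proof.* Put $c'=c+2\sqrt\varepsilon$ and $r=c'-a\ge\sqrt\varepsilon$. On $|z-c'|\le r$ we have $\psi\ge h'$, where $h'=(c/c')(h+D\min\{1,\omega/c\})$. On the annulus $r<|z-c'|<c'$, the minimum principle gives

$$\psi(z)\ge h'\Big\{1-\frac{\log(|z-c'|/r)}{\log(c'/r)}\Big\}.$$

Points of $\mathbb D(a-\varepsilon,c)$ satisfy $|z-c'|\le r+\varepsilon$, and $\log(c'/r)\ge a/c'$. At these points $\psi\ge h'(1-\varepsilon/a-\varepsilon/r)$. This factor and $c/c'$ are both $1-O(\sqrt\varepsilon)$. ∎

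**Lemma 2.** *Let $g,g'\in\mathcal P$ and $\sum_jh^2_{\nu_j}(g,g')\le S$, where $S\ge1$. Then $h^2_\omega(g,g')\le CSL^3e^{-\Lambda(\omega)}$ for all $\omega\in[1/B,B]$.*

*Proof.* Put $\bar g=(g+g')/2$ and $\mu=(g-g')/2$, so that $|\mu|\le\bar g$. The region $|x|>2M$ contributes less than $1/n\le e^{-\Lambda(\omega)}$ to $\chi_\omega^2$. It therefore suffices to show, for each $x$, that

$$(\mu*\phi_\omega)^2(x)\big/m_\omega^{\bar g}(x)\le CSL^2e^{-\Lambda(\omega)}. \tag{10}$$

The argument does not use the supports, so we translate $x$ to $0$. Define

$$f(z)=\int e^{-\theta^2/(2z)}\mu(d\theta),\qquad e^{-D}=\int e^{-\theta^2/(2\omega)}\bar g(d\theta).$$

The left side of (10) is $(2\pi\omega)^{-1/2}f(\omega)^2e^D\le Ce^{-D}$. So we may assume $D\le L$ and $f\not\equiv0$. Jensen's inequality and monotonicity give

$$\int e^{-\rho\theta^2/2}\bar g(d\theta)\le e^{-D\min\{1,\omega\rho\}}\qquad(\rho>0). \tag{11}$$

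Taking $\rho=\operatorname{Re}(1/z)$ shows that the superharmonic function $-\log|f|^2$ satisfies (5).

Fix $\nu=\nu_j$. Monotonicity of $h^2_v$ gives $\chi_\nu^2\le S/N(\nu)$. For $\operatorname{Re}z>\nu$, the Gaussian convolution formula gives

$$f(z)=\Big(\frac z{z-\nu}\Big)^{1/2}\int e^{-x^2/\{2(z-\nu)\}}(\mu*\phi_\nu)(x)\,dx .$$

Let $\varepsilon=L^{-2}$ and $z\in\mathbb D(\nu+\varepsilon,c)$. Then $|z/(z-\nu)|\le1+B/\varepsilon$ and $\operatorname{Re}\{1/(z-\nu)\}\ge1/\{2(c-\nu)\}$. By Cauchy–Schwarz,

$$|f(z)|^2\le\Big(1+\frac B\varepsilon\Big)\chi_\nu^2\int e^{-x^2/\{2(c-\nu)\}}m_\nu^{\bar g}(x)\,dx\le\frac{CSL^2}{N(\nu)}\int e^{-\theta^2/(2c)}\bar g(d\theta).$$

By (11), the function $\psi=\log(CSL^2)-\log|f|^2$ satisfies the inequality in (6) on the discs $\mathbb D(\nu_j+\varepsilon,c)$. By Lemma 1, the pair $((1+C/L)\psi,D)$ is feasible. Since $\Lambda(\omega)+D\le2L$, we get $\psi(\omega)\ge\Lambda(\omega)+D-C$. This is (10). ∎

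The next lemma follows the moment-matching method of Ghosal and van der Vaart [2001] and Zhang [2009]. Say that the effects *follow* $g\in\mathcal P$ in either of two cases: they are i.i.d. from $g$, or the design is balanced and they are constants with empirical distribution $g$. In both cases, independence and $y\le e^{y-1}$ give, for nonnegative functions $F_v$,

$$\mathbb E\prod_iF_{\nu_i}(X_i)\le\exp\Big\{\sum_i\int(F_{\nu_i}-1)\,m^g_{\nu_i}\Big\}. \tag{12}$$

The same holds with $(W_i,\omega_i)$ in place of $(X_i,\nu_i)$. The event $E$ that all $|X_i|$ and $|W_i|$ are at most $2M$ has probability at least $1-n^{-5}$.

**Lemma 3.** *There is a set $\mathcal N\subset\mathcal P$ with $\log|\mathcal N|\le CL^4$ such that each $g\in\mathcal P$ has a representative $g^\circ\in\mathcal N$ with*

$$|\log m_v^g(x)-\log m_v^{g^\circ}(x)|\le1/n\qquad\text{for }|x|\le2M,\ v\in[1/B,B].$$

*Under A1, if the effects follow $g$, then with probability at least $1-n^{-4}$ both $\sum_jh^2_{\nu_j}(g,\hat g^\circ)$ and $\sum_jh^2_{\nu_j}(g,\hat g)$ are at most $CL^4$.*

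*Proof.* For such $x$ and $v$, the entire function $y\mapsto\phi_v(x-My)$ is bounded by $e^{CM^2}$ on $|y|\le2$. Its $k$th Taylor coefficient is thus at most $e^{CM^2}2^{-k}$. Suppose the first $k_0$ moments of $\gamma/M$ under two priors differ by at most $2^{-k_0}$. Their marginal densities at $x$ then differ by at most $3e^{CM^2}2^{-k_0}$, and both exceed $e^{-CM^2}$. Take $k_0$ to be a large multiple of $M^2$, and choose one prior from each occupied cube of side $2^{-k_0}$ in the moment space $[-1,1]^{k_0}$. This gives $\mathcal N$.

On $E$, the likelihood ratio of $\hat g^\circ$ to $g$ is at least $e^{-1}$. For fixed $g'\in\mathcal N$, apply Markov's inequality and (12) with $F_v=(m_v^{g'}/m_v^g)^{1/2}$. The likelihood ratio of $g'$ is at least $e^{-1}$ with probability at most $\exp\{\frac12-\frac12\sum_jh_{\nu_j}^2(g,g')\}$. A union bound proves the claim for $\hat g^\circ$. The claim for $\hat g$ follows because $h^2_{\nu_j}(\hat g,\hat g^\circ)\le Cn^{-2}$. ∎

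**Proof of Theorem 1, upper bound.** For priors with mass at least $1/2$ on $[-M,M]$, we have $|\log m_v^g(x)|\le C(x^2+M^2)$. Hence $T=\log(p^g/p^{\hat g})(\boldsymbol Y|\boldsymbol X)$ satisfies $\mathbb ET^2\le Cn^2L^4$, and events of probability $O(n^{-4})$ contribute $o(1)$ to $\mathbb ET$.

One such event is $\max_i|\gamma_i|>M$. Given its complement, the effects are i.i.d. from $g$ conditioned on $[-M,M]$. Using that conditional law in the numerator of $T$ can only increase the conditional mean of $T$. So assume that the effects follow some $g\in\mathcal P$.

By (4), on $E$,

$$T\le2+\sum_i\log\frac{m^g_{\omega_i}}{m^{\hat g^\circ}_{\omega_i}}(W_i)+\sum_i\log\frac{m^{\hat g^\circ}_{\nu_i}}{m^g_{\nu_i}}(X_i).$$

By (12) and a union bound over $\mathcal N$, the second sum is at most $CL^4$ with probability at least $1-n^{-4}$.

On $E$, each term of the first sum is at most $\lambda=CL^2$. For all real $y$,

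$$e^{\min\{y,\lambda\}/\lambda}-1\le\frac2\lambda(1-e^{-y/2})+C(1-e^{-y/2})^2 .$$

This follows from Taylor's formula for $|y|\le1$. For $|y|>1$ it holds because the left side is bounded and $|1-e^{-y/2}|$ is bounded away from zero. With $y=\log(m_\omega^g/m_\omega^{g'})$, the right side has mean at most $Ch_\omega^2(g,g')$ under $m^g_\omega$. So (12) and a union bound show that, outside an event of probability $O(n^{-4})$, the first sum is at most

$$C\lambda\Big\{\sum_ih^2_{\omega_i}(g,\hat g^\circ)+L^4\Big\}.$$

Outside another such event, Lemmas 2 and 3 give $h^2_{\omega_i}(g,\hat g^\circ)\le CL^7e^{-\Lambda(\omega_i)}$ for all $i$. Since $nI_n\ge1$, we conclude that $\mathbb ET\le CL^9nI_n$. ∎

**Proof of Theorem 1, lower bound.** Put $\delta=L^{-2/3}$ and split $[1/B,B]$ into at most $C/\delta$ intervals of length at most $\delta$. Let $J$ be the set of units whose $\omega_i$ lie in the interval that contributes most to $I_n$. Let $\omega$ minimize $\Lambda$ among these $\omega_i$. Then

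$$|J|\,e^{-\Lambda(\omega)}\ge\delta nI_n/C. \tag{13}$$

Choose $(\psi,D)$ feasible at $\omega$ with $\psi(\omega)-D\le\Lambda(\omega)+1$. As $\psi(\omega)\ge2D$, we have $D\le L+1$. We turn $\psi$ into a pair of priors in five steps.

*Step 1. A holomorphic function.* Put $\omega_*=\omega+4\delta$ and $\psi_1(z)=(1+C\sqrt\delta)\psi(z\omega/\omega_*)$. The dilation preserves (5) and maps $\mathbb D(\nu_j,c)$ into $\mathbb D(\nu_j-4B^2\delta,c)$. By Lemma 1, the pair $(\psi_1,D)$ is feasible at $\omega$. Moreover $\psi_1(\omega_*)\le\Lambda(\omega)+D+CL^{2/3}$.

We use the following case of the theorem of Ohsawa and Takegoshi [1987]. There is an absolute constant $C_0$ such that, for every superharmonic $\varphi$ on the unit disc with $\varphi(0)<\infty$, some holomorphic $f$ has $f(0)=1$ and $\int|f|^2e^\varphi\le C_0e^{\varphi(0)}$, the integral being with respect to area.

Transfer this to $\mathbb H$ by $\zeta(z)=(z-\omega_*)/(z+\omega_*)$, with $\varphi=\psi_1\circ\zeta^{-1}$. A suitable positive multiple $F$ of $(f\circ\zeta)\zeta'$ satisfies $\int_{\mathbb H}|F|^2e^{\psi_1}\le\pi\delta^2$ and

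$$F(\omega_*)^2\ge e^{-\Lambda(\omega)-D-CL^{2/3}}\ge n^{-3}. \tag{14}$$

The mean value inequality on discs of radius $\delta$ gives

$$\sup_{\mathbb D(s,c)}|F|^2\le\exp\Big\{-\inf_{\mathbb D(s-\delta,c)}\psi_1\Big\}\le1\qquad(c>s\ge2\delta). \tag{15}$$

Replacing $F(z)$ by $\{F(z)+\overline{F(\bar z)}\}/2$ preserves (14) and (15). So we may assume that $F$ is real on the real axis.

*Step 2. A solution of the heat equation.* For $s\ge2\delta$, let $Q_s$ be the real odd function given for $\theta>0$ by

$$Q_s(\theta)=\frac{\sqrt{\pi/2}}{2\pi\mathrm i}\int_{\operatorname{Re}\lambda=\rho}e^{\lambda\theta^2/2}\lambda^{-3/2}F(s+1/\lambda)\,d\lambda .$$

The integral converges absolutely and does not depend on $\rho>0$. For every $\rho>0$,

$$Q_s(\theta)^2\le C\rho^{-1}e^{\rho\theta^2}\sup_{\mathbb D(s,\,s+1/(2\rho))}|F|^2. \tag{16}$$

Taking $\rho=1/(1+\theta^2)$ gives $|Q_s(\theta)|\le C(1+|\theta|)$. By Laplace inversion, for $v>0$,

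$$(Q_s*\phi_v)'(0)=\sqrt{2/\pi}\;v^{-3/2}\int_0^\infty e^{-y/v}Q_s(\sqrt{2y})\,dy=F(s+v).$$

The odd functions $Q_s*\phi_v$ and $Q_{s+v}$ therefore have the same transform of this type. Uniqueness of Laplace transforms yields

$$Q_s*\phi_v=Q_{s+v},\qquad Q_{s+v}'(0)=F(s+v).$$

*Step 3. A perturbation that the past data cannot see.* Put $\eta=\delta/B^2$, $a=\sqrt{2\omega D}\le C\sqrt L$ and $V(\theta)=(D-\theta^2/(2\omega))_+$. For $t\in[2\delta,7\delta]$ define

$$b(\theta)=e^{-V(\theta)-\eta\theta^2/4},\qquad\Delta_t(\theta)=e^{-\eta\theta^2/2}Q_t(\theta).$$

We claim that, for all $j$,

$$|\Delta_t|\le e^{C\sqrt L}\,b,\qquad\int\frac{(\Delta_t*\phi_{\nu_j})^2}{b*\phi_{\nu_j}}\le\frac{e^{C\sqrt L}}{N(\nu_j)} . \tag{17}$$

For the first claim, take $s=t$ and $\rho=1/\omega$ in (16). The enlarged disc in (15) lies in the disc with diameter $[0,\omega+8\delta]$, where (5) gives $\psi_1\ge2D-CL\delta$. Hence $|Q_t(\theta)|\le Ce^{-V(\theta)+CL\delta}$ for $|\theta|\le a$. For $|\theta|>a$ the linear bound on $Q_t$ suffices.

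For the second claim, completing the square gives

$$(\Delta_t*\phi_v)(x)=\frac{e^{-\eta x^2/\{2(1+\eta v)\}}}{\sqrt{1+\eta v}}\;Q_{t+v'}(x'),\qquad v'=\frac v{1+\eta v},\quad x'=\frac x{1+\eta v}. \tag{18}$$

Here $v-\delta\le v'\le v$ for $v\le B$. Fix $v=\nu=\nu_j$, so that $s=t+\nu'\in[\nu+\delta,\nu+7\delta]$. The enlarged disc in (15)–(16) now lies in $\mathbb D(\nu,\nu+1/(2\rho)+4\delta)$. Write $r(\rho)=2\omega\rho/(1+2\nu\rho)$, which increases with $\rho$. Apply (6), using $\rho+1/(1+y^2)$ in place of $\rho$ in (16). For all real $y$ and all $\rho\ge0$ this gives

$$Q_s(y)^2\le\frac{C(1+y^2)}{N(\nu)}\exp\big\{\rho y^2-D\min\{1,r(\rho)\}+CL\delta\big\}. \tag{19}$$

We use (19) at $y=x'$, in two cases.

If $|y|\ge a$, take $\rho=0$. Integrating over the unit interval next to $x$ on the side away from the origin gives $(b*\phi_\nu)(x)\ge e^{-\eta x^2/2}/C$.

If $0<|y|<a$, put $\theta=y(1+2\nu\rho)$ and increase $\rho$ from zero until $|\theta|=a$ or $r(\rho)=1$. The identity $\rho y^2+(y-\theta)^2/(2\nu)=r(\rho)\theta^2/(2\omega)$ shows that at this point

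$$\rho y^2-Dr(\rho)=-V(\theta)-(y-\theta)^2/(2\nu).$$

The function $V$ is $C\sqrt L$-Lipschitz, $|x-y|\le1$ and $\eta\theta^2\le CL^{1/3}$. Integrating over $[\theta-1,\theta+1]$ therefore gives

$$(b*\phi_\nu)(x)\ge\exp\{-V(\theta)-(y-\theta)^2/(2\nu)-C\sqrt L\}.$$

In both cases the integrand in (17) is at most $N(\nu)^{-1}e^{C\sqrt L}(1+x^2)e^{-\eta x^2/4}$. Integration proves (17).

*Step 4. Two priors.* Let $x_0=a+1$ and $\varepsilon=e^{-C_1L^{2/3}}$. Let $g_\pm$ have the density

$$\varepsilon\,(b\pm\varepsilon\Delta_t)(\theta-x_0),$$

together with an atom of mass $1-\varepsilon\int b$ at zero. The function $\Delta_t$ is odd, $\varepsilon|\Delta_t|\le b/2$, and $\int e^{|\theta+x_0|/B}b(\theta)\,d\theta\le e^{CL^{2/3}}$. Hence $g_\pm\in\mathcal G$ when $C_1$ is large.

By (17), $\sum_jh^2_{\nu_j}(g_+,g_-)\le2\varepsilon^3e^{C\sqrt L}(1+L)\le1/4$. The laws of $(X_j)_{j\ne i}$ under the two priors thus have total variation distance at most $1/2$.

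Fix $i\in J$ and put $\bar g=(g_++g_-)/2$. Write $m_{\omega_i}^{g_\pm}=(1\pm q)m^{\bar g}_{\omega_i}$ and $m_{\nu_i}^{g_\pm}=(1\pm k)m_{\nu_i}^{\bar g}$, where $|q|,|k|\le1/2$. By (4),

$$p_i^{g_\pm}=p_i^{\bar g}\,\frac{1\pm q(W_i)}{1\pm k(X_i)}.$$

The two fractions are at most $3$ and differ by at least $2|q(W_i)-k(X_i)|$.

For a unit-wise rule, let $\operatorname{Reg}_i(g)=\mathbb E_g\log(p_i^g/\hat p_i)\ge0$. Bound each conditional KL divergence below by the squared Hellinger distance, and apply the triangle inequality on the overlap of the two laws of $\boldsymbol X$. This gives

$$\operatorname{Reg}_i(g_+)+\operatorname{Reg}_i(g_-)\ge C^{-1}\,\mathbb E_{\bar g}\{q(W_i)-k(X_i)\}^2 .$$

Let $I=[x_0-1,x_0+1]$. By A2, the joint density of $(W_i,X_i)$ is at least $m^{\bar g}_{\omega_i}(w)/C$ on $I\times I$. Oddness of $\Delta_t$ gives $\int_Iq\,m^{\bar g}_{\omega_i}=0$. So the expectation is at least $C^{-1}\int_Iq^2m_{\omega_i}^{\bar g}$.

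Next, $m^{\bar g}_{\omega_i}\le e^{-D+C\sqrt L}$ on $I$. Indeed, the atom and the part of $b$ on $|\theta|>a+1$ lie at distance at least $a$ from $I$. They contribute at most $Ce^{-a^2/(2\omega_i)}\le Ce^{-D+CL\delta}$. For $|\theta|\le a+1$ and $|w|\le1$, we have $V(\theta)+(w-\theta)^2/(2\omega_i)\ge D-C\sqrt L$. Consequently

$$\operatorname{Reg}_i(g_+)+\operatorname{Reg}_i(g_-)\ge e^{D-CL^{2/3}}\int_{-1}^1(\Delta_t*\phi_{\omega_i})^2. \tag{20}$$

*Step 5. Averaging over $t$.* If $f$ is holomorphic and bounded by $C$ on $|y|\le2$, then

$$|f(0)|^2+|f'(0)|^2\le CL^4\Big(\int_{-1}^1|f|^2+n^{-10}\Big). \tag{21}$$

To see this, approximate $f$ on $[-1,1]$ within $C2^{-d}$ by its Taylor polynomial $P$ of degree $d=\lceil10L\rceil$. The Nikolskii and Bernstein inequalities give $|P(0)|+|P'(0)|\le Cd^2\|P\|_{L^2[-1,1]}$.

Apply (21) to $\Delta_t*\phi_{\omega_i}$. By (18), its derivative at zero is $(1+\eta\omega_i)^{-3/2}F(t+\omega_i')$. As $t$ runs through $[2\delta,7\delta]$, the point $t+\omega_i'$ covers $[\omega_*-\delta,\omega_*+\delta]$, for every $i\in J$. Apply (21) again, now to $y\mapsto F(\omega_*+\delta y)$. The average over $t$ of the integral in (20) is then at least $F(\omega_*)^2/(CL^8)-Cn^{-10}$.

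By (14), the average of (20) over $t$ is at least $e^{-\Lambda(\omega)-CL^{2/3}}$. The priors do not depend on $i$. Summing over $i\in J$ and using (13) completes the proof. ∎

**Proof of Theorem 2.** Rescale $z$ and $(\psi,D)$ so that $\min_j\nu_j=1$, $H_n=1$ and $\omega=\alpha$. By (9), feasibility implies $\psi\ge\min\{\operatorname{Re}z,1\}$. Conversely, (6) holds whenever $\psi\ge(1+D\alpha)\operatorname{Re}z$.

Put $A=1/\kappa_0=1/2+2/\pi$ and

$$w(\xi)=\frac\xi2+\frac2\pi\arctan\xi,\qquad w'(\xi)=\frac{\xi^2+2A}{2(\xi^2+1)}.$$

This is the Schwarz–Christoffel map of $\mathbb H$ onto $\mathbb H$ minus two conjugate rays on the line $\operatorname{Re}w=1$. The segment $(-\mathrm i,\mathrm i)$ goes to the imaginary axis. The rest of the imaginary axis goes to the two sides of the rays, whose tips are the images of $\pm\mathrm i\sqrt{2A}$. Also $w(1)=1$ and $w(\xi)=A\xi+O(\xi^3)$ near zero.

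Let $\chi(\xi)=\frac2\pi\operatorname{Re}\arctan\xi$. Then $0<\chi\le\min\{1,\operatorname{Re}w\}$ and $\chi(1)=1/2$.

*Lower bound.* Let $(\psi,D)$ be feasible and put $z(\xi)=\alpha/w(\xi)$. The harmonic function $\operatorname{Re}z(\xi)-\kappa_0\alpha\operatorname{Re}(1/\xi)$ is bounded below, because the poles at zero cancel. By the minimum principle it is nonnegative.

Suppose $2D\alpha\le1$. On $O=\{\xi\in\mathbb H:\operatorname{Re}z(\xi)<1\}$ consider the bounded harmonic function

$$v(\xi)=(1-2D\alpha)\kappa_0\alpha\operatorname{Re}(1/\xi)+2D\chi(\xi).$$

Where $\operatorname{Re}z=1$ we have $\chi\le\operatorname{Re}w\le\alpha$, so $v\le1$, while $\psi\circ z$ has lower limit at least $1$. At $\mathrm iy$ with $0<|y|<1$, the function $v$ tends to $0$. At $\mathrm iy$ with $|y|>1$ it tends to $2D$, and $\psi\circ z$ has lower limit at least $2D$ by (5). Hence $\psi\circ z\ge v$ on $O$. Evaluating at $\xi=1$ and recalling $\psi(\alpha)\ge2D$ gives

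$$\psi(\alpha)-D\ge\max\{D,\ \kappa_0\alpha(1-2D\alpha)\}\ge\frac{\kappa_0\alpha}{1+2\kappa_0\alpha^2}.$$

If $2D\alpha>1$, this follows from $\psi(\alpha)\ge2D$ alone.

*First upper bound.* Let $\Phi(\xi)=A/\xi+\frac2\pi\arctan\xi$. Define $U(w(\xi))=\operatorname{Re}\Phi(\xi)$, and put $U=1$ on the rays. Then $U$ is continuous and positive on $\mathbb H$, harmonic off the rays, and $U(1)=A+1/2$. It has three further properties.

First, $U$ is superharmonic. Differentiation gives $d\Phi/dw=-1/\xi^2$. A point of the upper ray has preimages $\mathrm iy_1$ from the left and $\mathrm iy_2$ from the right, with $y_1<\sqrt{2A}<y_2$. The horizontal derivative of $U$ thus drops from $y_1^{-2}$ to $y_2^{-2}$ across the ray. The lower ray is symmetric, and the tips are removable by continuity.

Second, $U\ge\min\{1,\operatorname{Re}w\}$. For $|\xi|^2\le2A$ we have $U-\operatorname{Re}w=(A|\xi|^{-2}-1/2)\operatorname{Re}\xi\ge0$. Otherwise put $\zeta=1/\xi$, so that $U-1=\operatorname{Re}(A\zeta-\frac2\pi\arctan\zeta)$. On the disc $|\zeta|^2<1/(2A)$, this vanishes for imaginary $\zeta$. Its horizontal derivative is at least $A-\frac2\pi\{1-1/(2A)\}^{-1}=0$. So $U\ge1$.

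Third, $U\ge A^2\operatorname{Re}(1/w)$ by the minimum principle, since the poles at $w=0$ cancel.

Now take $\psi(z)=2D\,U(\alpha/z)$ with $D=\alpha/(2A^2-\alpha^2)$. It satisfies (5), and $\psi\ge(2DA^2/\alpha)\operatorname{Re}z=(1+D\alpha)\operatorname{Re}z$. The pair is feasible, and

$$\psi(\alpha)-D=2DA=\frac{\kappa_0\alpha}{1-\kappa_0^2\alpha^2/2}.$$

*Second upper bound.* Let $r=\sqrt{2D\alpha}$, and let $\chi_r$ be the harmonic measure of $[-\mathrm ir,\mathrm ir]$ in $\mathbb H$. Put $\psi=(1+D\alpha)\operatorname{Re}z+4D\chi_r$. Condition (5) holds for $|z|\le r$ because $\chi_r\ge1/2$ there. It holds for $|z|>r$ because $2D\alpha\operatorname{Re}(1/z)\le\operatorname{Re}z$ there. Since $\chi_r(\alpha)\le2r/(\pi\alpha)$,

$$\psi(\alpha)-D\le\alpha-D(1-\alpha^2)+\frac{8D}\pi\sqrt{2D/\alpha}.$$

Choosing $\sqrt{2D/\alpha}=\pi(1-\alpha^2)/12$ makes the right side $\alpha\{1-\pi^2(1-\alpha^2)^3/864\}$. Finally, $\pi^2/864>1/88$. ∎

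**Proof of Corollary 1.** The discs in (6) shrink as $\nu$ grows, so $\kappa$ is nondecreasing. Lemma 1 shows that it is continuous. Let $\nu_0,\omega_0$ be the essential infima and fix $\varepsilon>0$.

Since $\nu_j\ge\nu_0$ and $N\le n$, we have $\Lambda(\omega_i)\le L\,\kappa(\omega_i/\nu_0)$. Almost surely a positive fraction of the units has $\omega_i\le\omega_0+\varepsilon$. Also $\log N(\nu_0+\varepsilon)=L-O(1)$ almost surely, so $\Lambda(\omega_i)\ge(L-O(1))\,\kappa(\omega_0/(\nu_0+\varepsilon))$ for all $i$. Letting $\varepsilon\to0$ gives $I_n=n^{-\kappa(\alpha)+o(1)}$. A2 implies $\alpha<1$, so Theorems 1 and 2 finish the proof. ∎

**Proof of Theorem 3.** *Upper bounds.* Let $e_i=\sup|(\hat g_{-i}-g)*k_\Omega|\le\Omega$. Apply Lemma 3 with unit $i$ omitted, after conditioning $g$ on $[-M,M]$. With probability $1-O(n^{-4})$,

$$h^2_{\nu_*}(g,\hat g_{-i})\le CL^4e^{-\nu_*H_n}.$$

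The characteristic functions of the two priors differ at $\xi$ by at most $2e^{\nu_*\xi^2/2}h_{\nu_*}$. On this event, Fourier inversion gives $e_i\le C\Omega L^2e^{-\nu_*\sqrt{H_n}/2}$. Thus $\mathbb Ee_i=o(1/L)$, uniformly in $i$ and $g$.

Write $q=m^g_{\omega_i}$ and $\tilde q=m^{\tilde g_i}_{\omega_i}$. The prior $\tilde g_i$ is independent of unit $i$. So (4) expresses $\operatorname{Reg}_i$ as a difference of two expected KL divergences, and $\operatorname{Reg}_i\le\mathbb E\,\mathrm{KL}(q\|\tilde q)$. We have $q*k_\Omega\le\tilde q/(1-1/L)+e_i$ and $\tilde q(w)\ge1/\{CL(1+w^2)\}$. Therefore

$$\mathrm{KL}(q\|\tilde q)=\mathrm{KL}(q\|q*k_\Omega)+\int q\log\frac{q*k_\Omega}{\tilde q}\le\mathrm{KL}(\phi_{\omega_i}\|\phi_{\omega_i}*k_\Omega)+\frac2L+CLe_i,$$

where the first term is bounded by data processing. By scaling, that term equals $\Psi(\Omega\sqrt{\omega_i})$, where $\Psi(s)=\mathrm{KL}(\phi_1\|\phi_1*k_s)$.

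For all $s>0$, the function $(\phi_1*k_s)(x)/\min\{s,1\}$ lies between $\phi_1(|x|+1)/C$ and $C$. It tends to $\phi_1(x)$ as $s\to\infty$ and to $1/(2\pi)$ as $s\to0$. By dominated convergence,

$$\Psi(s)\to0\quad(s\to\infty),\qquad\Psi(s)=\frac12\log\frac{2\pi}{es^2}+o(1)\quad(s\to0).$$

Since $\Omega^2\omega_i=(1+o(1))/\tau_i$, this proves (a) and the upper bound in (c).

*Lower bounds.* Fix $s>B$. Choose $\Omega_0\ge2$ so large that the density $f\propto k_{\Omega_0}\phi_s$ has $\int e^{|\theta|/B}f<3/2$. Constants may now depend on $s$ and $\Omega_0$. Put $\Omega_1^2=(1+2B/s)H_n$ and $d=2\pi/\Omega_1$. For $t\in[0,d)$, let $\mu_t$ put mass $d\,f(\theta)$ at each $\theta\in t+d\mathbb Z$, and let $g_t=\mu_t/\mu_t(\mathbb R)$. By convergence of Riemann sums, all $g_t$ lie in $\mathcal G$ for large $n$.

Poisson summation gives $\mu_t=\sum_{k\in\mathbb Z}e^{\mathrm ik\Omega_1(\theta-t)}f(\theta)$. The density $f$ is a superposition of the functions $e^{\mathrm i\xi\theta}\phi_s(\theta)$ with $|\xi|\le\Omega_0$, and

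$$\big|(e^{\mathrm i\xi\cdot}\phi_s)*\phi_\nu\big|=\phi_{s+\nu}\exp\Big\{-\frac{\xi^2s\nu}{2(s+\nu)}\Big\}.$$

Hence, for $\nu\in[1/B,B]$,

$$|\mu_t*\phi_\nu-m_\nu^f|\le Cr_\nu\,\phi_{s+\nu},\qquad r_\nu^2=\exp\Big\{-\frac{(\Omega_1-\Omega_0)^2s\nu}{s+\nu}\Big\}.$$

Integration gives $|\mu_t(\mathbb R)-1|\le Cr_\nu$. Also $m^f_\nu(x)\ge\phi_s(|x|+1)/\{C(1+x^2)\}$, so $\int\phi_{s+\nu}^2/m^f_\nu\le C$ because $s>B$. Bounding KL by the chi-square divergence yields $\mathrm{KL}(m_\nu^{g_t}\|m_\nu^f)\le Cr_\nu^2$. By the choice of $\Omega_1$,

$$r_{\nu_j}^2\le e^{-H_n/C}e^{-\nu_jH_n}\le e^{-H_n/C}/N(\nu_j).$$

Let $T$ be uniform on $[0,d)$ and draw the effects from $g_T$. The last bounds show that the mutual information $\mathrm I(T;\boldsymbol X)$ tends to zero. For every unit-wise rule, the chain rule and data processing give

$$\mathbb E\operatorname{Reg}_i(g_T)\ge\mathrm I(T;\boldsymbol Y_i|\boldsymbol X)\ge\mathrm I(T;W_i\bmod d)-\mathrm I(T;\boldsymbol X).$$

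Modulo $d$, the variable $W_i$ is $T$ plus independent $N(0,\omega_i)$ noise. So $\mathrm I(T;W_i\bmod d)$ is the KL divergence of the wrapped noise from the uniform law.

Pinsker's inequality, applied to the first Fourier coefficient, bounds this divergence below by $\frac12e^{-\omega_i\Omega_1^2}$. This proves (b). Wrapping does not increase entropy, so the divergence is also at least

$$\log d-\frac12\log(2\pi e\omega_i)=\frac12\log\frac{2\pi\tau_i}e-\frac12\log\Big(1+\frac{2B}s\Big).$$

Averaging over $i$, and letting $n\to\infty$ and then $s\to\infty$, proves (c). ∎

**Proof of Theorem 4.** (a) Let $g$ be the empirical distribution of $\boldsymbol\gamma$. In a balanced design, $R(\boldsymbol\gamma,p^{g'})$ is the Bayes risk of $p^{g'}$ under $g$, so it is smallest at $g'=g$. The effects follow $g$, so the proof of the upper bound in Theorem 1 applies.

(b) Put $\bar p=|\mathcal N|^{-1}\sum_{g'\in\mathcal N}p^{g'}$. For $g\in\mathcal P$, formula (4) and Lemma 3 give, on $E$,

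$$\log(p^g/\bar p)\le\log|\mathcal N|+\log(p^g/p^{g^\circ})\le CL^4+2.$$

For every $\boldsymbol\gamma\in[-M,M]^n$, the event $E$ has probability at least $1-n^{-5}$. Its complement, and the passage from $\mathcal P$ to $\mathcal G$, are handled as at the start of the proof of Theorem 1. ∎
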